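# Short Windows Suffice: Independence Testing for Discrete or Noisy Time Series with Geometric Physical Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence tests for time series inspect a few lags or short windows, although the question of interest is whether the two entire series are related. We prove that short windows suffice, at polynomial cost, for stationary series driven by i.i.d. shocks whose influence decays geometrically, when the observations are finite-valued or are bounded signals in Gaussian noise. The main result is a stability inequality. If two such processes are $\varepsilon$-close on windows of length $\log(1/\varepsilon)$, then they are $O(k\varepsilon^{\gamma})$-close on windows of every length $k$. No Markov or filter-stability condition is needed. Consequently, a quadratic-time kernel test with block permutation detects, uniformly over the class, every dependence with mutual information rate at least $n^{-\beta}$. The exponents $\gamma$ and $\beta$ are exponentially small in the memory scale $M$ of the shocks. This is unavoidable for $\gamma$, already on one fixed finite alphabet. If learning parity with noise is hard, it is also unavoidable for every polynomial-time test on that alphabet, although exhaustive search attains an exponent of order $1/M$. The inequality is false for general 1-dependent series.

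## 1 Introduction

Whether two jointly recorded signals are related is among the first questions asked of neural, financial and ecological data. The relationship need not be linear, and it need not be visible in any pair of time points. A complete answer therefore requires a test of independence between the two whole processes.

For i.i.d. pairs, distance covariance (Székely et al., 2007) and the Hilbert–Schmidt independence criterion, or HSIC (Gretton et al., 2005), give universally consistent tests. Their temporal versions mostly examine one lag at a time (Chwialkowski and Gretton, 2014; Chwialkowski et al., 2014), as do cross-correlation tests (Hong, 1996). Shen et al. (2024), the starting point of this work, sum a dependence measure over lags and calibrate the sum by block permutation. They assume that distant observations are nearly independent.

Less is known about whole processes. Shift tests are valid under stationarity alone (Harris, 2020; Yuan and Shou, 2024), but no test is consistent over all ergodic pairs (Ryabko, 2017; Yao, 2026). Yao and Zhou (2026) obtain pointwise consistency when the series share no nonzero eigenfrequency. The first version of their paper also gives minimax rates on fixed-block benchmarks. These results leave open how much dependence can hide beyond the window that a test examines.

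Standard entropy bounds allow a window of length $m$ to miss information at a rate of about $1/m$ per time step. Since $n$ observations support windows of length about $\log n$, this gives only logarithmic guarantees. The same barrier appears in prediction by Markov approximation (Sharan et al., 2018). Han et al. (2024) overcome it in polynomial time for hidden Markov models with a bounded number of states.

This paper overcomes the barrier for independence testing over a nonparametric class. We assume geometric physical dependence in the spirit of Wu and Shao (2004) and Wu (2005), with observations that are finite-valued or are bounded signals in Gaussian noise. We show that dependence with information rate $\varepsilon$ always leaves a trace of size $\varepsilon^{O(1)}$ in a window of length $O(\log(1/\varepsilon))$. Summing HSIC over window lengths therefore gives a test with a polynomial detection rate. To our knowledge, this is the first such guarantee for a polynomial-time test against whole-process alternatives in these classes. We also determine, up to a constant factor in its logarithm, how the best exponent depends on the memory of the shocks. For general polynomial-time tests, that statement is conditional on a standard hardness assumption.

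The result does not come from forgetting of the observed past. Let $U_t$ be fair bits, let $Y_t=U_t+U_{t-1}$ modulo 2, and let $X_t$ reveal $U_t$ with probability $\varepsilon$ and be blank otherwise. Each shock acts for only two steps, yet optimal prediction must look back about $1/\varepsilon$ steps. The information rate is $\varepsilon\log2$. Short windows contain almost none of this information, but they retain a trace of order $\varepsilon^2$. Our theorem shows that a polynomial trace is always present.

The closest antecedent is the classical fact that two finite-state hidden Markov processes coincide if they agree on all short words (Paz, 1971). Our inequality is a quantitative, infinite-dimensional counterpart. The proof uses operator representations of processes (de Valk, 1993; Jaeger, 2000), a renewal expansion of the kind used in statistical mechanics, Peetre's $K$-functional (Bergh and Löfström, 1976), and a determinant argument familiar from the eluder dimension (Russo and Van Roy, 2013). The idea of embedding noisy parities in a hidden-state process is taken from earlier work such as Mossel and Roch (2005).

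## 2 Method

### 2.1 Hypothesis for Testing Process Independence

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary with law $P$. Let $P^\otimes$ be the product of the laws of the processes $X$ and $Y$. From $Z_1,\dots,Z_n$ we test

$$H_0:P=P^\otimes\qquad\text{against}\qquad H_A:I(P)\ge\varepsilon_n,$$

where

$$I(P)=\lim_{k\to\infty}\frac1k I(X_1,\dots,X_k;Y_1,\dots,Y_k)$$

is the mutual information rate. The alternative places no restriction on the lags or on the number of time points involved.

For process laws $P,P'$, write $P_k,P'_k$ for the laws of $k$ consecutive observations, and put

$$d_k(P,P')=\|P_k-P'_k\|_1\in[0,2].$$

Logarithms are natural. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change.

### 2.2 Main Algorithm

**Input:** The record $Z_1,\dots,Z_n$, a level $\alpha$, and a fixed number $R$ of permutations with $(R+1)\alpha\ge1$.

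**Step 1:** Put $L=\lceil\log n\rceil$ and $g=\lceil\log^2n\rceil$. Extract $B=\lfloor n/(L+2g)\rfloor$ blocks of length $L$, separated by $2g$ time points.

**Step 2:** For each $m\le L$, form the Gram matrices of the first $m$ observations of the $X$-blocks and of the $Y$-blocks, using the kernel $e^{-\|u-v\|^2/2}$. Let $\tilde K_m^X,\tilde K_m^Y$ be their doubly centered versions.

**Step 3:** Compute

$$\mathrm T_n=\sum_{m=1}^LB^{-2}\operatorname{tr}(\tilde K_m^X\tilde K_m^Y).$$

**Step 4:** Recompute the statistic after each of $R$ independent uniform permutations of the $Y$-blocks, obtaining $\mathrm T_n^{(1)},\dots,\mathrm T_n^{(R)}$.

**Output:** The p-value $(1+\#\{r:\mathrm T_n^{(r)}\ge\mathrm T_n\})/(R+1)$. Reject when it is at most $\alpha$.

### 2.3 Parameter Choice and Computational Complexity

The algorithm does not use the memory scale of the process. In fixed dimension it takes $O(B^2LR)=O(n^2R)$ operations. It differs from the procedure of Shen et al. (2024) mainly in summing over window lengths and in leaving gaps between blocks.

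## 3 Supporting Theory

We first state the assumptions, then the stability inequality, its consequences for testing, and its limits. The proofs are in the Appendix.

### 3.1 Assumptions

Fix a probability measure $\nu$ on a standard Borel space, a number $q\ge2$ and an integer $M\ge1$. The class $\mathcal P(\nu,q,M)$ consists of the processes with the following two properties.

- There are i.i.d. shocks $U=(U_t)_{t\in\mathbb Z}$, uniform on $[0,1]$, given which the $Z_t$ are independent. The conditional $\nu$-density of $Z_t$ is $p(\cdot\mid(U_{t+s})_{s\in\mathbb Z})$, and $p\le q$.
- For each $m\ge M$ there is a density $p^{(m)}\le q$, depending only on $U_{-m},\dots,U_m$, such that
$$\mathbb E\|p-p^{(m)}\|_{L^1(\nu)}\le\delta_m:=M^{-1}e^{-m/M}.$$

Any geometric approximation bound implies the second property for large enough $M$. We call $M$ the memory scale. The testing results concern two observation models, and in both of them $\nu$ is a product measure.

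**Finite model.** The observations lie in a fixed finite subset $\mathcal X\times\mathcal Y$ of Euclidean space. Here $\nu$ is uniform and $q=|\mathcal X||\mathcal Y|$, so the density bound is automatic. The observation may be any measurable function of the shocks that satisfies the decay condition. This covers arbitrary functions of finitely many shocks and functions of irreducible aperiodic finite Markov chains. It also covers thresholded versions of geometrically moment-contracting series whose marginal distribution functions are Hölder continuous.

**Gaussian model.** Here $Z_t=S_t+\sigma N_t$, with $\sigma>0$ and the dimension $d$ fixed. The signal $S_t\in[-1,1]^d$ is a function of the shifted shocks, and the $N_t$ are independent standard normal vectors. Take $\nu=N(0,2\sigma^2I)$ and $q=2^{d/2}e^{d/(2\sigma^2)}$. The decay condition holds if $S_0$ can be approximated from $U_{-m},\dots,U_m$ with mean Euclidean error at most $\sigma\delta_m$.

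### 3.2 From Short Windows to Entire Processes

**Theorem 1 (Stability).** *There is an absolute constant $C$ such that, for all $P,P'\in\mathcal P(\nu,q,M)$ and all $k,m\ge1$,*

$$d_k(P,P')\le4k\,\big(d_m(P,P')+e^{-m}\big)^{\gamma},\qquad\gamma=q^{-CM}.$$

Thus agreement on windows of length $m$ forces approximate agreement on windows exponentially longer than $m$. Taking $P'=P^\otimes$ leads to a bound on the total dependence.

**Theorem 2 (Dependence is visible in short windows).** *There is an absolute constant $C$ such that, if $\nu=\nu_X\otimes\nu_Y$ and $P\in\mathcal P(\nu,q,M)$, then $I(P)$ exists and, for every $m\ge1$,*

$$I(P)\le CM\log q\;\big(d_m(P,P^\otimes)+e^{-m}\big)^{\gamma},\qquad\gamma=q^{-CM}.$$

### 3.3 Validity and Power for Testing Process Independence

**Theorem 3 (Polynomial detection rate).** *Fix a finite or Gaussian model, and let $\mathcal C_M$ be its processes in $\mathcal P(\nu,q,M)$.*

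*(a) For every null law in $\mathcal C_M$, the test of Section 2.2 rejects with probability at most $\alpha+ne^{-g/M}$ whenever $g\ge M$.*

*(b) Let $\beta=c_*q^{-CM}$, where $c_*>0$ depends only on the observation model. Then, for fixed $M$,*

$$\inf_{P\in\mathcal C_M:\ I(P)\ge n^{-\beta}}P(\text{reject})\longrightarrow1.$$

### 3.4 Optimality and Necessity of the Assumptions

We use the decisional *learning parity with noise* (LPN) assumption at a fixed noise rate $\eta\in(0,1/2)$; see Blum et al. (1993). Let $s$ be uniform in $\mathbb F_2^D$. Consider independent samples $(v,\langle v,s\rangle+\zeta)$ with $v$ uniform and $\zeta$ Bernoulli$(\eta)$. The assumption states that every randomized algorithm running in time polynomial in $D$ has vanishing advantage in distinguishing these samples from samples with independent uniform labels.

**Theorem 4 (The price of memory).** *Consider the finite model with $|\mathcal X|=16$ and $|\mathcal Y|=2$. Fix $M\ge4$ and put $j=2^{\lfloor M/4\rfloor}$.*

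*(a) The inequality of Theorem 2 fails on $\mathcal C_M$ for every $\gamma>1/j$, whatever the multiplicative constant.*

*(b) Assume LPN is hard. Suppose a polynomial-time test has level $\alpha+o(1)$ uniformly over i.i.d. null laws. Then its minimum power over $\{P\in\mathcal C_M:I(P)\ge n^{-3/j}\}$ has lower limit at most $\alpha$.*

*(c) There is a test, depending on $M$ and with unrestricted running time, whose two error probabilities tend to zero uniformly on $\mathcal C_M$ when $\varepsilon_n=n^{-c/M}$.*

On this alphabet and under LPN, the best exponent available in polynomial time is therefore $e^{-\Theta(M)}$. The test of Section 2.2 has an exponent of this form. Part (c) shows that the obstacle is computational.

Finally, the shock representation cannot be replaced by independence of distant observations.

**Theorem 5 (Finite dependence is not enough).** *For every $m\ge1$ there is a stationary 1-dependent pair, with $|\mathcal X|=6$ and $|\mathcal Y|=2$, such that $d_m(P,P^\otimes)=0$ and $I(P)\ge1/(24m)$.*

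It is known that 1-dependent processes need not be functions of finitely many i.i.d. shocks (Aaronson et al., 1989; Burton et al., 1993). Theorems 2 and 5 show that this distinction matters for testing. When the series are exactly independent on windows of length $m$, the remaining information rate is exponentially small in $m$ under our assumptions, but can be of order $1/m$ under 1-dependence.

## 4 Conclusion

For finite-valued series, and for bounded signals in Gaussian noise, geometric decay of shocks makes whole-process independence testable at a polynomial rate with standard tools: lagged windows, HSIC and block permutation.

The guarantee is a worst-case asymptotic statement, and its exponent is small. We have not studied finite-sample performance. It would be useful to find checkable conditions that give larger exponents, and to treat unbounded signals. Another open question is whether the information rate itself can be estimated at a polynomial rate in polynomial time over these classes.

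---

# APPENDIX

## A Theorem Proofs

Auxiliary notation is local to each subsection. We use the following observation several times. Replacing $p$ by $p^{(g)}$ at $k$ time points changes their joint law by at most $k\delta_g$ in $L^1$. Hence, for $g\ge M$, blocks of total length $k$ separated by $2g$ time points satisfy

$$\|\text{joint law}-\text{product of the block laws}\|_1\le2k\delta_g.\tag{1}$$

### A.1 Proof of Theorem 1

We represent $P-P'$ as the output of a linear system that is nearly compact. We then find a range of scales in which the system can hardly convert components invisible on short windows into visible ones.

We may assume that the observation space $\mathcal Z$ is finite. Indeed, quantizing each observation preserves both assumptions, with the image of $\nu$ and the same $q,M$. It does not increase $d_m$, and $d_k$ is recovered in the limit along refining partitions that generate the $\sigma$-field. No constant below depends on $|\mathcal Z|$.

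Operators on Hilbert space act on the right in Lemma 1. For a word $w$ and a signed measure $\mu$ on infinite sequences, $w\cdot\mu$ is the measure obtained by prefixing $w$, and $\mu[w]$ is the mass of the cylinder $w$.

**Lemma 1 (Renewal representation).** *There is an absolute integer $c_0$ with the following property. Put $b=c_0M$, $\mathcal A=\mathcal Z^{2b}$ and $\Lambda=8q^{4b}$. Regard $\Delta=P-P'$, restricted to positive times, as a signed measure on $\mathcal A^{\mathbb N}$. Then there are a real Hilbert space $H$, a linear map $h\mapsto h\Psi$ into signed measures with $\|h\Psi\|_1\le2\|h\|$, and operators $A_w$ and vectors $L_w$, indexed by nonempty words, such that*

$$h\Psi=\sum_ww\cdot(hA_w)\Psi,\qquad\Delta=\sum_ww\cdot L_w\Psi,\tag{2}$$

$$\sum_w2^{|w|}\|A_w\|_{HS}\le\Lambda,\qquad\sum_w2^{|w|}\|L_w\|\le\Lambda,\qquad\sup_j\sum_{|w|=j}\|G_w\|\le\Lambda.\tag{3}$$

*Here $G_\emptyset$ is the identity and $G_w=\sum_{w=uv,\ v\ne\emptyset}G_uA_v$.*

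*Proof.* We first treat $P$ alone. Put $Q=q^{2b}$, and group the shocks and observations as

$$V_i=(U_t:(2i-1)b<t\le(2i+1)b),\qquad W_i=(Z_t:2(i-1)b<t\le2ib).$$

*Coupling.* For each $t$, take an independent i.i.d. sequence of points $(z,y)$ with law $\nu\otimes\mathrm{Unif}[0,q]$. Sample from any density $f\le q$ by taking the first $z$ with $y<f(z)$. Two densities then give different samples with probability at most their $L^1$ distance.

Generate $W_i=W_i^{(\infty)}$ in this way from $p$, and $W_i^{(d)}$ from $p^{((2d+1)b)}$ for $d\ge0$. The letter $W_i^{(d)}$ uses only $V_{i-1-d},\dots,V_{i+d}$ and the auxiliary randomness of block $i$. Also

$$\Pr(W_i^{(d)}\ne W_i)\le2c_0e^{-(2d+1)c_0},$$

so almost surely $W_i^{(d)}=W_i$ for all large $d$.

Call the integer interval $[i-2-d,\,i+d+1]$ *defective* if $W_i^{(d)}\ne W_i^{(d+1)}$. Disjoint intervals are defective independently. An interval of $l$ sites is defective with probability at most $\xi^l$, where $\xi=4c_0e^{-c_0/4}$. Call a site *covered* if it belongs to a defective interval.

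If $1,\dots,s$ are all covered, greedy selection by length gives disjoint defective intervals that meet $[1,s]$ and have total length at least $s/3$. At most $sl$ intervals of length $l$ meet $[1,s]$. For large enough $c_0$, a union bound therefore gives

$$\Pr(1,\dots,s\text{ are covered})\le\xi^{s/6}\exp\Big(s\sum_{l\ge1}l\xi^{l/2}\Big)\le8^{-s}.\tag{4}$$

*Cuts.* For a set $E\subset\mathbb Z$ of cuts, let $W_i^E=W_i^{(d)}$ with

$$d=\big(\operatorname{dist}(\{i-1,i\},E)-1\big)_+,$$

and $d=\infty$ if $E$ is empty. This definition has two consequences.

(i) If $e\in E$, letters with $i\le e$ depend only on shock blocks and cuts at positions at most $e$. Letters with $i>e$ depend only on those at positions at least $e$. Only the letters $e$ and $e+1$ use $V_e$, and both have $d=0$.

(ii) Adding an uncovered site $e$ to $E$ does not change $W^E$. Indeed, a change in letter $i$ requires $W_i^{(d)}\ne W_i^{(d+1)}$ for some $d\ge\operatorname{dist}(\{i-1,i\},e)-1$, and the corresponding interval contains $e$.

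*Operators.* Let $H$ be the $L^2$ space of the law of $V_0$. For $|w|=j\ge1$ define

$$\begin{aligned}
G_w(u,v)&=\Pr\big(W_{1:j}^{\{0,j\}}=w\mid V_0=u,V_j=v\big),\\
A_w(u,v)&=\sum_{E\subset\{1,\dots,j-1\}}(-1)^{|E|}\Pr\big(W_{1:j}^{E\cup\{0,j\}}=w\mid V_0=u,V_j=v\big),\\
L_w(v)&=\sum_{E\subset\{1,\dots,j-1\}}(-1)^{|E|}\Pr\big(W_{1:j}^{E\cup\{j\}}=w\mid V_j=v\big).
\end{aligned}$$

By (i), each probability in $A_w$ is the kernel of the product of the operators $G$ for the pieces between cuts. As formal series in words, $A=\sum_{r\ge1}(-1)^{r-1}(G-1)^r=1-G^{-1}$. Thus $G=1+GA$, which is the stated recursion.

Given the shocks, an end letter equals $a$ with probability at most $Q\nu^{\otimes2b}(a)$. The end letters do not depend on $E$, and the interior letters do not use $V_0$ or $V_j$. By (ii), the alternating sum of the indicators for the interior letters vanishes unless $1,\dots,j-1$ are all covered. Hence (4) gives

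$$\sum_{|w|=j}\sup|A_w|\le Q^2\,2^{j-1}8^{-(j-1)}=Q^24^{1-j}.$$

The same argument gives $\sum_{|w|=j}\sup|L_w|\le Q4^{1-j}$ and $\sum_{|w|=j}\sup G_w\le Q^2$. These supremum norms dominate the Hilbert space norms in (3).

*Renewal identities.* Let $h\Psi$ be the law of $(W_i^{\{0\}})_{i\ge1}$ weighted by $h(V_0)$. For any function $f$ of sets, grouping nonempty sets by their maximum gives

$$f(\emptyset)=\sum_{j=1}^s\ \sum_{E\subset\{1,\dots,j-1\}}(-1)^{|E|}f(E\cup\{j\})+\sum_{E\subset\{1,\dots,s\}}(-1)^{|E|}f(E).$$

Take $f(E)$ to be the law of $(W_i^{E\cup\{0\}})_{i\ge1}$ weighted by $h(V_0)$. By (i), the $j$th term is $\sum_{|w|=j}w\cdot(hA_w)\Psi$. By (ii), (4) and Cauchy–Schwarz, the remainder has norm at most $2^s8^{-s/2}\|h\|\to0$. This proves the first identity in (2). Taking $f(E)$ to be the law of $(W_i^E)_{i\ge1}$ gives $P=\sum_ww\cdot L_w\Psi$ in the same way.

Finally, take the direct sum of the constructions for $P$ and $P'$, with vectors $(L_w,-L_w')$. ∎

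**Lemma 2 (Few scales matter).** *Let $k_0\le k_1\le\cdots$ be seminorms on a real Hilbert space. Suppose $k_i(g)\le\|Sg\|$ for all $i,g$, where $\|S\|_{HS}\le1$. Let $0<\eta<1$. Then all but at most $8\eta^{-2}$ indices $i$ satisfy*

$$k_{i+1}(g)\le\frac3\eta k_i(g)+\eta\|g\|\qquad\text{for every }g.$$

*Proof.* Suppose the inequality fails at $i_1<\dots<i_r$, where $r=\lceil7\eta^{-2}\rceil\le8\eta^{-2}$. Choose witnesses $g_l$ with $k_{i_l+1}(g_l)=1$. Then $\|g_l\|<1/\eta$ and $k_{i_l}(g_l)<\eta/3\le r^{-1/2}$.

By Hahn–Banach there are vectors $\phi_l$ with $\langle\phi_l,g_l\rangle=1$ and $|\langle\phi_l,\cdot\rangle|\le k_{i_l+1}$. They have the form $\phi_l=S^*\psi_l$ with $\|\psi_l\|\le1$. For $l'<l$ we have $|\langle\phi_{l'},g_l\rangle|\le r^{-1/2}$. Thus every $a\in\mathbb R^{l-1}$ satisfies

$$1\le\eta^{-1}\Big\|\phi_l-\sum_{l'<l}a_{l'}\phi_{l'}\Big\|+\|a\|_2.$$

Let $e_l$ be the standard basis of $\mathbb R^r$. It follows that $(\phi_l/\eta,e_l)$ has squared distance at least $3/2$ from the span of its predecessors. The Gram determinant of these vectors is therefore at least $(3/2)^r$.

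Let $\sigma_l$ be the singular values of the map $e_l\mapsto\phi_l$. This map is a product of operators with Hilbert–Schmidt norms at most $1$ and $\sqrt r$, so $\sum_l\sigma_l\le\sqrt r$. Since $\log(1+x^2)\le x$ for $x\ge0$,

$$r\log(3/2)\le\sum_l\log(1+\sigma_l^2/\eta^2)\le\sqrt r/\eta.$$

This contradicts $r\ge7\eta^{-2}$. ∎

We now prove the theorem in four steps.

**Step 1: A linear system.** Let $\mathcal B$ be the space of arrays $x=(x_u)$ of vectors in $H$, indexed by all finite words, with

$$\|x\|=\sum_u2^{|u|}\|x_u\|<\infty.$$

For $a\in\mathcal A$, define

$$\mu_x=\sum_uu\cdot x_u\Psi,\qquad(T_ax)_u=x_{au}+x_\emptyset A_{au}.$$

By (2), $\mu_x=\sum_aa\cdot\mu_{T_ax}$. The array $x^0=(L_u)$, with $L_\emptyset=0$, satisfies $\mu_{x^0}=\Delta$ and $\|x^0\|\le\Lambda$.

Write $T_w=T_{w_j}\cdots T_{w_1}$, and let $\mathbf T^jx$ be the finite family $(T_wx)_{|w|=j}$. Every norm or seminorm of a family means the sum over its members, and $\mathbf T$ acts on families member by member. The inequalities below extend to families by summation.

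For a nonempty word $v$, put

$$J_vh=(hA_{vu})_u\in\mathcal B,\qquad s_v=\sum_u2^{|u|}\|A_{vu}\|_{HS}.$$

Then $\|J_vh\|\le s_v\|h\|$ and $\sum_{|v|=i}s_v\le\Lambda2^{-i}$. Induction on $j=|w|$ gives

$$T_wx=(x_{wu})_u+\sum_{0\le l\le i<j}J_{w_{i+1:j}}\big(x_{w_{1:l}}G_{w_{l+1:i}}\big).\tag{5}$$

After summing over $w$, the first term has norm at most $2^{-j}\|x\|$. The term $(l,i)$ has norm at most

$$\Lambda^22^{-(j-i)}\sum_{|u|=l}\|x_u\|.\tag{6}$$

In particular,

$$\|\mathbf T^jx\|\le2\Lambda^2\|x\|\qquad\text{for all }j.\tag{7}$$

Measure visibility on short windows by $N$, and let $K_t$ be the associated $K$-functional:

$$N(x)=\sum_w2^{-|w|}\,|\mu_x[w]|,\qquad K_t(x)=\inf_{y\in\mathcal B}\{\|x-y\|+tN(y)\}.$$

The sum includes the empty word. Both are seminorms, and $K_t$ increases with $t$. Moreover,

$$N(x)\le4\|x\|,\qquad N(\mathbf Tx)\le2N(x),\qquad K_t(x)\le\min\{\|x\|,tN(x)\}.$$

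**Step 2: Choosing a scale.** Choose an integer $\ell=O(\log\Lambda)$ with $144\ell^2\Lambda^42^{-\ell}\le1/12$. Put

$$\eta=\frac1{12\ell^2\Lambda^2},\qquad\kappa=\frac3\eta,\qquad D=\lceil96\ell\Lambda^2\eta^{-2}\rceil,\qquad\mathbf S=\mathbf T^{2\ell}.$$

We claim that every sequence $0<t_0<\dots<t_D$ has consecutive terms $t<t'$ such that

$$K_{t'}(\mathbf Sx)\le\kappa K_t(\mathbf Sx)+\tfrac14\|x\|\qquad\text{for all }x.\tag{8}$$

For a nonempty word $v$, define a map into the Hilbert direct sum of copies of $H$ by

$$S_vh=\Big(\big(2^{|u|}/(s_v\|A_{vu}\|_{HS})\big)^{1/2}hA_{vu}\Big)_u.$$

Terms with a zero denominator are omitted, here and below. Then $\|S_v\|_{HS}\le1$, and Cauchy–Schwarz gives $\|J_vh\|\le s_v\|S_vh\|$. For $v\in\mathcal A^\ell$ and $g=(g_0,\dots,g_{\ell-1})\in H^\ell$, put

$$R_vg=\sum_{i<\ell}J_{v_{i+1:\ell}}\,g_i/s_{v_{i+1:\ell}}.$$

Lemma 2 applies to the seminorms $\ell^{-1}K_{t_r}(R_v\,\cdot)$, with $S=\ell^{-1/2}\bigoplus_iS_{v_{i+1:\ell}}$. Hence, for each $v$, all but $8\eta^{-2}$ indices $r$ satisfy

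$$K_{t_{r+1}}(R_vg)\le\kappa K_{t_r}(R_vg)+\eta\ell\sum_i\|g_i\|\qquad\text{for all }g.\tag{9}$$

Write a word of length $2\ell$ as $w=w'v$, with $|v|=\ell$. The terms of (5) with $l<\ell\le i$ sum to $R_vg(w)$, where

$$g_{i-\ell}(w)=s_{w_{i+1:2\ell}}\sum_{l<\ell}x_{w_{1:l}}G_{w_{l+1:i}}.$$

By (6), the remaining terms have total norm at most $3\Lambda^22^{-\ell}\|x\|$. Furthermore,

$$\sum_{w'}\sum_i\|g_i(w'v)\|\le\omega(v)\|x\|,\qquad
\omega(v)=\sum_{l<\ell}\ \sum_{w_{l+1:\ell}}\ \sum_{i=\ell}^{2\ell-1}\|G_{w_{l+1:i}}\|\,s_{w_{i+1:2\ell}}.$$

The weights $\omega$ do not depend on $x$, and their sum is at most $\ell\Lambda^2$. By averaging, there is an $r<D$ for which the words $v$ violating (9) have total weight at most $8\eta^{-2}\ell\Lambda^2/D\le1/12$.

For those words, use $K_{t_{r+1}}(R_vg)\le\sum_i\|g_i\|$. For the others, use (9). This gives

$$K_{t_{r+1}}(\mathbf Sx)\le\kappa K_{t_r}(\mathbf Sx)+\Big[3(1+\kappa)\Lambda^22^{-\ell}+\eta\ell^2\Lambda^2+\tfrac1{12}\Big]\|x\|.$$

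Each term in the bracket is at most $1/12$, which proves (8).

**Step 3: Making the error exponentially small.** Put $\rho=4^\ell$, so that $N(\mathbf Sx)\le\rho N(x)$, and put $\Gamma=16\kappa\rho^2$. Fix an integer $s\ge1$ and apply (8) to the sequence $t_r=\Gamma^{sr}$. Thus $t'=\Gamma^st$.

Let $4\kappa\rho t\le\tau\le t'$. For any $y$,

$$\begin{aligned}
K_{\tau/(4\rho)}(\mathbf Sx)&\le K_{t'}(\mathbf S(x-y))+\tfrac\tau4N(y)\\
&\le\kappa\rho t\,\big(N(x)+N(y)\big)+\tfrac14\|x-y\|+\tfrac\tau4N(y).
\end{aligned}$$

Taking the infimum over $y$ gives

$$K_{\tau/(4\rho)}(\mathbf Sx)\le\tfrac12K_\tau(x)+\kappa\rho tN(x).$$

Apply this $s$ times, starting at $\tau=t'$. The final scale is $\tau_*=t'(4\rho)^{-s}=t(4\kappa\rho)^s$, so every scale used is admissible, and $1\le\tau_*\le\Gamma^{sD}$. We obtain

$$K_{\tau_*}(\mathbf S^sx)\le2^{-s}\|x\|+2\kappa\rho^stN(x)\le2^{-s}\|x\|+\tau_*N(x).\tag{10}$$

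**Step 4: Accumulating the errors.** Put $y_0=x^0$. By (10), we can successively choose families $y_{i+1}$ such that the residuals $r_{i+1}=\mathbf S^sy_i-y_{i+1}$ satisfy

$$\|r_{i+1}\|+\tau_*N(y_{i+1})\le2^{1-s}\|y_i\|+\tau_*N(y_i).$$

Let $\Phi_i=\sum_{l=1}^i\|r_l\|+\tau_*N(y_i)$. Then $\Phi_{i+1}\le\Phi_i+2^{1-s}\|y_i\|$. Since $\mathbf S^{si}x^0-y_i=\sum_{l=1}^i\mathbf S^{s(i-l)}r_l$, (7) gives

$$\|\mathbf S^{si}x^0-y_i\|\le2\Lambda^2\Phi_i,\qquad\|y_i\|\le2\Lambda^2(\Lambda+\Phi_i).$$

Therefore $\Lambda+\Phi_k\le(\Lambda+\Phi_0)(1+4\Lambda^22^{-s})^k$. If $4k\Lambda^22^{-s}\le1$, this yields $\Phi_k\le3\Phi_0+8k\Lambda^32^{-s}$.

The empty-word terms of $N(\mathbf S^{sk}x^0)$ sum to $d_{4b\ell sk}\ge d_k$. Hence

$$d_k\le N(y_k)+8\Lambda^2\Phi_k\le9\Lambda^2\Phi_k\le27\Lambda^2\Gamma^{sD}N(x^0)+72k\Lambda^52^{-s}.\tag{11}$$

The final bound is trivial when $4k\Lambda^22^{-s}>1$. It therefore holds for all $s\ge0$.

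Put $\varepsilon=d_m+e^{-m}$. We may assume $\varepsilon<1$. Then

$$N(x^0)=\sum_{j\ge1}2^{-j}d_{2bj}\le2d_m+4\cdot2^{-m/(2b)}\le6\varepsilon^{1/(4b)}.$$

Choose

$$s=\left\lfloor\frac{\log(1/\varepsilon)}{4b\log(2\Gamma^D)}\right\rfloor.$$

Then $\Gamma^{sD}\varepsilon^{1/(4b)}\le2^{-s}$, and (11) gives

$$d_k/2\le234k\Lambda^5\varepsilon^{\gamma_0},\qquad\gamma_0=\frac{\log2}{4b\log(2\Gamma^D)}.$$

As $d_k/2\le1$, the bound remains true when its right side is raised to the power $\theta=1/\log_2(234\Lambda^5)$. Thus $d_k\le4k\varepsilon^{\gamma_0\theta}$. Finally, $\Lambda=q^{O(M)}$, and $D$ and $\Gamma$ are bounded by fixed powers of $\Lambda$. Hence $\gamma_0\theta\ge q^{-CM}$. ∎

### A.2 Proof of Theorem 2

For $P\in\mathcal P(\nu,q,M)$, put $F_k(P)=\mathrm{KL}(P_k\|\nu^{\otimes k})\le k\log q$. This sequence is nondecreasing and superadditive. Hence $F(P)=\lim_kF_k(P)/k$ exists and is at least $F_k(P)/k$.

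The function $x\log x$ is Hölder continuous on $[0,1]$ with exponent $1/2$ and constant $1$, since $\int_0^1(1+\log x)^2dx=1$. On $[1,q^k]$ it is Lipschitz with constant $1+k\log q$. Consequently, probability densities $f,f'\le q^k$ satisfy

$$\Big|\int(f\log f-f'\log f')\,d\nu^{\otimes k}\Big|\le Ck\log q\,\|f-f'\|_1^{1/2}.\tag{12}$$

Take two blocks of length $k$ separated by $2g$ points, where $g=\lceil3M\log(2k)\rceil$. By (1), their joint law is within $k^{-2}$ of the product of their laws. By (12), its divergence from $\nu^{\otimes2k}$ is at most $2F_k+C\log q$. The conditional density of the middle observations given the two blocks is at most $q^{2g}$. Therefore

$$F_{2k}\le F_{2k+2g}\le2F_k+CM\log q\,\log(2k).$$

Dividing by $2k$ and summing over successive doublings gives

$$0\le F(P)-F_k(P)/k\le CM\log q\;k^{-1/2}.$$

Both $P$ and $P^\otimes$ belong to $\mathcal P(\nu,q^2,4M)$. For $P^\otimes$, drive the two marginals by independent copies of the shocks. The density is then at most $q^2$, and the approximation error at most doubles.

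Since $\nu$ is a product measure, $I(X_{1:k};Y_{1:k})=F_k(P)-F_k(P^\otimes)$. Thus $I(P)=F(P)-F(P^\otimes)\le\log q$, and (12) gives

$$I(P)\le CM\log q\,\big(k^{-1/2}+d_k(P,P^\otimes)^{1/2}\big).\tag{13}$$

Put $\varepsilon=d_m(P,P^\otimes)+e^{-m}$, which we may assume is less than $1$. Let $\gamma_1$ be the exponent of Theorem 1 for $(q^2,4M)$. With $k=\lceil\varepsilon^{-\gamma_1/2}\rceil$, that theorem gives $d_k\le8\varepsilon^{\gamma_1/2}$. Hence $I(P)\le CM\log q\;\varepsilon^{\gamma_1/4}$. ∎

### A.3 Proof of Theorem 3

By (1), replacing the blocks by independent copies changes any probability by at most $n\delta_g$. The permutation test has level $\alpha$ for i.i.d. blocks. This proves (a), and allows us to assume independent blocks in (b).

Let $h_m$ be the population HSIC of windows of length $m$. It is the squared Gaussian-kernel norm of $\Delta_m=P_m-P_m^\otimes$. We first show that there are constants $A>1$ and $a>0$, depending only on the observation model, such that

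$$d_m(P,P^\otimes)\le A^mh_m^a.\tag{14}$$

In the finite model, the Gram matrix of the alphabet has smallest eigenvalue $\lambda>0$. The Gram matrix of words is its tensor power, so $h_m\ge(\lambda/q)^md_m^2$.

In the Gaussian model, identify $\Delta_m$ with its Lebesgue density. Then

$$|\hat\Delta_m(u)|\le2e^{-\sigma^2|u|^2/2},\qquad h_m=(2\pi)^{-md/2}\int|\hat\Delta_m(u)|^2e^{-|u|^2/2}\,du.$$

With $\theta=\sigma^2/(1+\sigma^2)$, Hölder's inequality gives

$$\int|\hat\Delta_m|^2\le\Big(\int|\hat\Delta_m|^2e^{-|u|^2/2}\Big)^\theta\Big(\int|\hat\Delta_m|^2e^{\sigma^2|u|^2/2}\Big)^{1-\theta}\le A_1^mh_m^\theta.$$

Also, $|\Delta_m|$ is at most $2q^m$ times the Gaussian density of $\nu^{\otimes m}$, so $\int|\Delta_m|^{1/2}\le A_2^m$. Here $A_1,A_2$ depend only on $d,\sigma$. Now (14) follows from Plancherel's identity and

$$\int|\Delta_m|\le\Big(\int|\Delta_m|^2\Big)^{1/3}\Big(\int|\Delta_m|^{1/2}\Big)^{2/3}.$$

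Suppose $h_m\le n^{-1/2}$ for all $m\le L$. Take $m=\lfloor c_1\log n\rfloor$, where $c_1=\min\{1,a/(4\log A)\}$. By (14), $d_m+e^{-m}\le4n^{-c_2}$ with $c_2=\min\{c_1,a/4\}$. Theorem 2 then gives $I(P)<n^{-c_2\gamma/2}$ for large $n$, uniformly on $\mathcal C_M$.

Put $\beta=c_2\gamma/2$. For large $n$, every alternative in (b) therefore has $h_m>n^{-1/2}$ for some $m\le L$.

The joint and the two marginal empirical kernel means each have expected error at most $B^{-1/2}$. Thus the square root of the $m$th summand of $\mathrm T_n$ differs from $\sqrt{h_m}$ by at most $3B^{-1/2}$ in expectation. It follows that $\mathrm T_n\ge n^{-1/2}/4$ with probability tending to one uniformly.

Given the data, each permuted summand is nonnegative and has mean

$$\frac{\operatorname{tr}\tilde K_m^X\,\operatorname{tr}\tilde K_m^Y}{B^2(B-1)}\le\frac1{B-1}.$$

By Markov's inequality, some permuted statistic reaches $n^{-1/2}/4$ with probability at most $4RL\sqrt n/(B-1)\to0$. Hence the p-value equals $1/(R+1)\le\alpha$ with probability tending to one. ∎

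### A.4 Proof of Theorem 4

**Construction.** Put $r=\lfloor M/2\rfloor$. The nonempty subsets of $\{1,\dots,r\}$ form at least $(2^r-1)/r\ge j-1$ classes under rotation modulo $r$. Choose $S_1,\dots,S_{j-1}$ from different classes, and put $S_0=S_j=\emptyset$.

Let $l$ be a large even integer, $D=2^l$ and $\lambda=D^{-6}$. Fix a secret $s\in\mathbb F_2^D$, with coordinates indexed by words in $\{0,1\}^l$. Let $X_t=(a_t,b_t,c_t,e_t)$ consist of independent bits with means $\lambda,D^{-1/2},1/2,1/2$. Take further independent fair bits $h_t,f_t$ and Bernoulli$(\eta)$ bits $\zeta_t$, where $\eta$ is the LPN noise rate. All these variables are i.i.d. in time.

A *marker* is a time $\tau$ with $a_\tau=1$. A *tick* is a marker with no other marker within distance $r$. Its label in $\{1,\dots,j\}$ is encoded by $c_{\tau+1},\dots,c_{\tau+\log_2j}$. Working modulo 2, put

$$Y_t=e_t+b_t\,s(c_{t-l+1},\dots,c_t)+O_t,$$

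where

$$O_t=\begin{cases}
h_t+h_{t-r},&\text{if }[t-r,t-1]\text{ contains no marker},\\[2pt]
\displaystyle\sum_{u\in S_{i-1}}h_{\tau-r+u}+\sum_{u\in S_i}h_{\tau+u}+1_{\{i=1\}}\zeta_t,&\text{if }\tau=t-r\text{ is a tick with label }i,\\[2pt]
f_t,&\text{otherwise}.
\end{cases}$$

Call the resulting law $P_s$. The term $O_t$ uses only shocks within distance $2r\le M$. The secret term uses shocks within distance $l$, and is nonzero with probability at most $D^{-1/2}$. For large $l$ we have $2D^{-1/2}\le M^{-1}e^{-l/M}$, so $P_s\in\mathcal C_M$. Because of $e_t$, the series $Y$ consists of i.i.d. fair bits. Hence $P_s^\otimes$ is an i.i.d. null law that does not depend on $s$.

**Conditional law of $Y$.** A *chain* consists of $j$ consecutive markers $\tau_1<\dots<\tau_j$ that are ticks with labels $1,\dots,j$ and satisfy

$$\tau_i+S_i=\tau_{i+1}+S_i\pmod r\qquad(i<j).$$

Its *check* is the set of times

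$$E=\{\tau_i+r:i\le j\}\ \cup\ \bigcup_{i<j}\{t\in(\tau_i+r,\tau_{i+1}]:t-\tau_i\in S_i\ (\mathrm{mod}\ r)\}.$$

Different chains have disjoint checks. We claim that the hidden fair bits cancel in a finite sum of the $O_t$ exactly when its index set is a union of checks.

Times in the third case of the definition cannot occur in such a sum. The forms $h_t+h_{t-r}$ are the edges of disjoint paths, one for each residue class in each segment $(\tau,\tau']$ between consecutive markers. The forms from a chosen set of ticks can be cancelled by edges exactly when they contribute an even number of terms to every path. The required edges are then unique. Thus the two ends of each segment must contribute the same set of residues. By the choice of the $S_i$, this forces the chosen ticks to be a union of chains, which proves the claim.

The claim determines all conditional Fourier coefficients of $Y_{1:n}$. Given $X$, this vector is uniform subject to one parity condition for each check $E\subset[1,n]$:

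$$\sum_{t\in E}(Y_t+e_t)=\langle v_E,s\rangle+\zeta_E,\qquad v_E(u)=\sum_{t\in E:\ c_{t-l+1:t}=u}b_t.\tag{15}$$

The $\zeta_E$ are independent Bernoulli$(\eta)$ bits.

These conditions involve only a number of values of $X$ outside $[1,n]$ that is bounded independently of $n$. Hence $I(P_s)$ equals the rate of chains multiplied by $\log2-H(\eta)$, where $H$ is binary entropy. As $\lambda\to0$, a gap between markers exceeds $r$ and is divisible by $r$ with probability tending to $1/r$. The rate of chains is therefore at least $(1-o(1))\lambda j^{-j}r^{-(j-1)}$, and

$$I(P_s)\ge c_{M,\eta}\,\lambda.\tag{16}$$

**Part (a).** A window containing a check requires $j$ markers in a translate of that window. Thus $d_m(P_s,P_s^\otimes)\le2(m\lambda)^j$. With $m=\lceil j\log(1/\lambda)\rceil$, we get $d_m+e^{-m}\le\lambda^{j-o(1)}$. Comparison with (16) as $\lambda\to0$ rules out every $\gamma>1/j$.

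**Part (b).** Put $n=D^{3j}$. By (16), $I(P_s)\ge n^{-3/j}$ for large $D$. We convert LPN samples into a record of length $n$ in time polynomial in $D$.

First draw $a,c,e$ on $[-2r-l,n]$ and find the checks contained in $[1,n]$. The expected number of their chains with $\tau_j-\tau_1\le D^3$ is at most

$$n\lambda(\lambda D^3)^{j-1}=D^{-3}.$$

For large $D$, every other check contains an arithmetic progression with step $rl$ and $\lfloor D^3/(2jrl)\rfloor$ terms. Along any fixed progression of this kind, the words $c_{t-l+1:t}$ are independent and uniform. Apply a Chernoff bound and a union bound over starting points and words. With probability $1-o(1)$, every check contains each of the $D$ words at least $D$ times.

On this event, the coordinates of all the vectors $v_E$ in (15) are conditionally independent. Each has bias at most $(1-2D^{-1/2})^D\le e^{-2\sqrt D}$. Their joint law is therefore within $nDe^{-2\sqrt D}=o(1)$ of uniform.

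Assign a fresh LPN sample to each check. Draw the bits $b_t$ conditionally on each $v_E$ being its assigned vector. This can be done separately for each coordinate by rejection sampling, and $D$ attempts per coordinate give total failure probability $o(1)$. Finally, draw $Y$ uniformly subject to each $\sum_{t\in E}(Y_t+e_t)$ being the assigned label.

For true LPN labels, the record is within $o(1)$ in total variation of a record from $P_s$, uniformly in $s$. For uniform labels, it is within $o(1)$ of a record from the null law $P_s^\otimes$. A test contradicting (b) would thus distinguish the two cases with advantage bounded away from zero.

**Part (c).** Suppose $I(P)\ge\varepsilon$. By (13), the choice $k=\lceil(CM/\varepsilon)^2\rceil$ gives $d_k(P,P^\otimes)\ge1/k$. We show that the length-$k$ laws of $\mathcal P(\nu,q^2,4M)$ have an $L^1$ net of radius $1/(8k)$ and log-cardinality $k^{O(M)}$.

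Replace $p$ by $p^{(b)}$, with $b=\lceil CM\log(2k)\rceil$. This changes the length-$k$ law by at most $1/(32k)$. Group the observations as in Lemma 1, into letters from an alphabet of size $Q=32^{2b}=k^{O(M)}$. Word probabilities now have the form $\langle1G_{w_1}\cdots G_{w_i},1\rangle$, where the kernels $G_a$ are nonnegative and sum to $1$. Since $G_a\le1$,

$$\sum_a\|G_a\|_{HS}^2\le1,\qquad\sum_{|w|=i}\|1G_{w_1}\cdots G_{w_i}\|\le Q.$$

The same bounds hold for the adjoints.

Take a subspace of dimension $2J+1$ containing $1$ and the leading $J$ eigenvectors of both $\sum_aG_aG_a^*$ and $\sum_aG_a^*G_a$. Each $G_a$ is within $2J^{-1/2}$ of its compression to this subspace. Write the compressions in an orthonormal basis beginning with $1$.

Suppose these matrices agree entrywise within $J^{-2}$ for two processes. A unitary identification of their Hilbert spaces then gives $\|G_a-G'_a\|\le7J^{-1/2}$. By telescoping, their laws on $k$ letters differ by at most $7kQ^3J^{-1/2}$. This is at most $1/(16k)$ for some $J=(kQ)^{O(1)}$. The matrix entries lie in $[-1,1]$, so at most $(3J^2)^{Q(2J+1)^2}$ representatives give the required net.

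For each ordered pair of net elements, consider the set $E$ of words on which the first exceeds the second. Under the alternative, one of these sets satisfies $P_k(E)-P_k^\otimes(E)\ge1/(4k)$. Under the null, all these differences vanish.

Extract blocks of length $k$ separated by $2\lceil\log^2n\rceil$ points, and group them into disjoint pairs. For each pair, take the indicator of $E$ on the first block, and subtract the same indicator with the $Y$-values taken from the second block. Reject if the average exceeds $1/(8k)$ for some $E$.

By (1), Hoeffding's inequality and a union bound, both error probabilities vanish uniformly if $n/\log^2n\gg k^{CM}$. This holds for $\varepsilon=n^{-c/M}$ with a small enough absolute constant $c$. ∎

### A.5 Proof of Theorem 5

Let $X_t=(a_t,e_t)$ be i.i.d., where $e_t$ is a fair bit independent of $a_t$. Let $a_t$ equal "open" or "close" with probability $\lambda=1/(4m)$ each, and be blank otherwise. A *check* is an interval on which $a$ reads "open", then at least $m$ blanks, then "close". Checks are disjoint. Given $X$, let $Y$ consist of fair bits conditioned on $\sum_{t\in E}(Y_t+e_t)=0$ modulo 2 for each check $E$. The pair is stationary.

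Given $X$, the restriction of $Y$ to a finite set of times is uniform subject only to the checks contained in that set. Whether an interval is a check depends only on $X$ within it. After time $0$ is deleted, the joint law therefore factorizes between negative and positive times. Hence the pair is 1-dependent.

No check fits in a window of length $m$, so $d_m(P,P^\otimes)=0$. Because of the bits $e_t$, the series $Y$ consists of i.i.d. fair bits. Each check thus contributes $\log2$ to the mutual information, and

$$I(P)=\log2\cdot\lambda^2\sum_{i\ge m}(1-2\lambda)^i=\frac{\log2}{8m}\Big(1-\frac1{2m}\Big)^m\ge\frac1{24m}.\qquad∎$$
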